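# Hidden Swaps: A Sharp Smoothness Threshold for Aligning Gaussian Process Components Through Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of Gaussian processes reveals its component means at each input only as an unordered set. When two components collide, the prior must decide which is which afterwards. We study this decision for independent Matérn components of smoothness $\nu$, with a scalar input and $p$ outputs, and find a transition at
$$p\,(\nu+\tfrac12)^2=2 .$$
Below the threshold, two components can be exchanged at a random collision without changing their joint law. Almost surely, the correspondence between two inputs is then undetermined whenever a collision lies between them, even with unlimited data. At and above the threshold, every relabeling with finitely or countably many switches is detectable. For scalar outputs the critical smoothness is $\sqrt2-\frac12\approx0.914$, and we exclude arbitrary relabelings for all $\nu$ above some $\nu_1<1$. In particular, fractional Brownian motion is not determined up to sign by its absolute value when its Hurst index is below $\sqrt2-\frac12$, but it is when the index is close to one.

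## 1 Introduction

Repeated observations at an input can identify the components of a mixture there. They do not say which component at one input continues which component at another. The Generalized Gaussian Mixture Process (GGMP; Anonymous, 2027) starts from a coupled model with one latent Gaussian process (GP) per component, and settles this correspondence by matching neighboring local fits. Its Theorem 3.3 shows that matching succeeds for separated components. Its Proposition 3.4 shows that exchanging two continuous trajectories after a collision leaves the data distribution unchanged.

Scalar GP components collide with positive probability, so separation cannot be assumed under the coupled model. The impossibility result does not settle that model either. The exchanged trajectories are continuous, but they need not resemble draws from the prior. We ask whether the prior can detect the exchange.

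Two cases are easy. Differentiable paths cross transversally, and an exchange leaves a kink. Markov paths can be exchanged at their first meeting without trace. One might therefore expect the boundary to be differentiability, or the Markov property. It is neither. Rough non-Markov paths carry evidence against an exchange at every scale, but they also collide on a Cantor set, and at exceptional points of that set the evidence can be absent. Our contributions are as follows.

- When $p(\nu+\frac12)^2<2$, we construct an exchange that preserves the prior exactly, and show that almost surely no collision can be resolved (Theorem 3.1).
- The threshold is sharp for such exchanges, including the critical case. When $p(\nu+\frac12)^2\ge2$, no relabeling with an isolated switch goes undetected (Theorem 3.2).
- Full identifiability holds for a range of nowhere differentiable scalar priors (Theorem 3.3).

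## 2 Related Work

Overlapping mixtures of GPs (Lázaro-Gredilla et al., 2012) and smooth Schrödinger bridges (Hong et al., 2025) use a GP prior to carry identities through crossings. Huang et al. (2013) prove identifiability of nonparametric mixtures of regressions for differentiable, transversal curves, which corresponds to $\nu>1$. The exchange of Markov paths at a meeting time is due to Karlin & McGregor (1959) and corresponds to $\nu=\frac12$. We know of no earlier answer for colliding paths at any other $\nu\le1$.

Our construction adapts the truncated second moment method of multiplicative chaos (Kahane, 1985), in the "good points" form of Berestycki (2017). A similar competition between evidence and the number of hiding places appears in the detection problems of Arias-Castro et al. (2008). Norros & Saksman (2009) study the mutual information between pieces of fractional Brownian motion, which is the quantity behind our exponent. We compute it from the Szegő and Fisher–Hartwig theorems (Deift et al., 2014). The critical case uses the refinement of the Chernoff bound introduced by Bahadur & Ranga Rao (1960).

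## 3 Approach

### 3.1 The coupled model and its relabelings

Let $\mathcal X$ be a compact interval and $K\ge2$. Let $f_1,\dots,f_K:\mathcal X\to\mathbb R^p$ have independent, identically distributed, centered Matérn coordinates of smoothness $\nu>0$. Write $P$ for the law of $f=(f_1,\dots,f_K)$. The conditional density is
$$q_f(y\mid x)=\frac1K\sum_{k=1}^K\mathcal N\big(y\mid f_k(x),\sigma^2I_p\big).\tag{1}$$
Weights and variances are equal, so that they carry no label information. Knowing $q_f$ is equivalent to knowing the multiset $\{f_1(x),\dots,f_K(x)\}$ at every $x$. No dataset contains more information about $f$ than this.

A continuous $g=(g_1,\dots,g_K)$ is a *relabeling* of $f$ if $q_g=q_f$. Its *switch set* consists of the points having no neighborhood on which $g$ is a fixed permutation of $f$. This set is closed and consists of collisions. A *swap* at $z$ exchanges two components on $x>z$, where those components meet at $z$.

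For fixed $a<b$ in $\mathcal X$, let $c_{ab}(f)$ be the correspondence $f_k(a)\mapsto f_k(b)$. Let $r_{ab}(f)$ be the probability that the conditional law of $c_{ab}$ given $q_f$ assigns to the true correspondence. Throughout,
$$\alpha:=\nu+\tfrac12,\qquad \gamma:=\tfrac12\,p\,\alpha^2 .$$

### 3.2 Below the threshold

**Theorem 3.1** (No collision can be resolved)**.** *Let $\gamma<1$ and fix $a<b$ in $\mathcal X$.*

*(i) There is an exchangeable pair $(f,g)$, each with law $P$, such that either $g=f$ or $g$ is the swap of $f_1$ and $f_2$ at a point of $(a,b)$. Moreover, $\mathbb P(g\ne f\mid f)>0$ almost surely on the event that $f_1$ and $f_2$ meet in $(a,b)$. This event has positive probability.*

*(ii) Almost surely, $r_{ab}(f)=1$ if and only if no two components meet in $(a,b)$.*

Every alignment procedure therefore errs with probability bounded away from zero, whatever the number of inputs and replicates. This includes exact Bayesian inference under the true prior. The proof is in Appendices B.1 and B.2.

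### 3.3 At and above the threshold

**Theorem 3.2** (Isolated switches are detectable)**.** *Let $\gamma\ge1$. There is a Borel set $G$ with $P(G)=1$ such that, whenever $f,g\in G$ and $q_f=q_g$, the switch set has no isolated point. In particular, if it is finite or countable, then $g$ is a global permutation of $f$.*

Thus a law-preserving swap exists if and only if $\gamma<1$. Theorem 3.2 leaves room for relabelings that switch on a Cantor set. The next result removes them when $\nu$ is close to one or larger.

**Theorem 3.3** (Identifiability without differentiability)**.** *There is an absolute constant $\nu_1<1$ with the following property. For $p=1$ and $\nu>\nu_1$, there is a Borel set $G$ with $P(G)=1$ such that any $f,g\in G$ with $q_f=q_g$ differ by a global permutation.*

The proofs are in Appendices B.3 and B.4.

### 3.4 Where the exponent comes from

A swap changes the sign of $u=(f_1-f_2)/\sqrt2$ to the right of a zero. Sample $u$ at $n$ points and fix a cut. The Bhattacharyya coefficient between the original and sign-changed laws is $e^{-I}$, where $I$ is the mutual information between the two sides. Toeplitz asymptotics give $I\approx\gamma\log n$, and
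$$\gamma=p\nu+\tfrac p2\big(\nu-\tfrac12\big)^2.\tag{2}$$
The first term is the cost of a collision at the cut. The second is the cost of removing the memory across it, and vanishes only in the Markov case.

There are $n$ cuts, so a union bound detects all swaps when $\gamma>1$. For $\gamma<1$ we use the normalized geometric mean of the two laws. It makes the two sides independent, and so is invariant under the sign change. We show that a fixed fraction of its average over cuts fits under the prior.

## 4 Consequences

Table 1 lists the thresholds. For $p=2$ the classification is complete: collisions are unresolvable for $\nu<\frac12$ and absent for $\nu\ge\frac12$. For $p\ge8$ there is no hidden swap at any smoothness, although collisions occur whenever $\nu<1/p$.

Table 1: A law-preserving swap exists exactly when $\nu<\nu_c=\sqrt{2/p}-\frac12$.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
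|---|---|---|---|---|---|---|---|---|
| $\nu_c$ | 0.914 | 0.5 | 0.316 | 0.207 | 0.132 | 0.077 | 0.035 | $\le0$ |

**Corollary 4.1** (Posterior limits)**.** *Draw $f\sim P$, then $N$ independent uniform inputs with $T\ge1$ responses each from (1). As $N\to\infty$, the posterior probability of the true correspondence converges almost surely to $r_{ab}(f)$. If $\gamma<1$, the limit is below one whenever a collision lies in $(a,b)$. If $p=1$ and $\nu>\nu_1$, the limit is one.*

**Corollary 4.2** (Fractional Brownian motion)**.** *Let $B$ be scalar fractional Brownian motion of Hurst index $H$, and observe $|B|$ on $[1,2]$. If $H<\sqrt2-\frac12$, then almost surely on the event that $B$ has a zero in $(1,2)$, both signs of $B(1)B(2)$ have positive conditional probability. If $H>\nu_1$, the observation almost surely determines $B$ on $[1,2]$ up to one global sign.*

## 5 Discussion and conclusion

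Whether the swap of GGMP's Proposition 3.4 survives a Matérn prior is decided by the single number $p(\nu+\frac12)^2$. Below the threshold, alignment uncertainty is part of the model, and neither more replicates nor exact inference will remove it.

The results leave one gap. We have not excluded relabelings that switch on a Cantor set when $p=1$ and $\nu_c\le\nu\le\nu_1$, or when $p\ge3$ and $\nu_c\le\nu\le1/p$. We also do not compute $\nu_1$. We conjecture that $\gamma\ge1$ always implies full identifiability.

## A Gaussian processes and Toeplitz determinants: background

After rescaling inputs and outputs, each coordinate has spectral density $(2\pi)^{-1}(1+\xi^2)^{-\alpha}$. We call a process on $\mathbb R$ with independent coordinates of this kind *standard*. We use the following known facts.

**(F1) Cameron–Martin.** A standard process $w$ has Cameron–Martin space $H^\alpha$, with $\|h\|_{H^\alpha}^2=(2\pi)^{-1}\int(1+\xi^2)^\alpha|\hat h|^2$. For every event $E$,
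$$\mathbb P(w+h\in E)\ge e^{-\|h\|_{H^\alpha}^2}\,\mathbb P(w\in E)^2 .$$
Adding an independent process with paths locally in $H^\alpha$ preserves null sets on compact intervals. In the scalar case, if $h$ vanishes on $S$, then $\operatorname{Var}(w(x)\mid w|_S)\ge h(x)^2/\|h\|_{H^\alpha}^2$.

**(F2) Strong Szegő theorem.** Let the logarithm of a smooth positive symbol have Fourier coefficients $c_k$, with $c_0=0$. Its $m\times m$ Toeplitz determinants increase to $\exp\sum_{k\ge1}k|c_k|^2$.

**(F3) Fisher–Hartwig asymptotics** (Deift et al., 2014, Theorem 1.1). Let $\lambda>-\frac12$, and let $V$ be real with $\sum|k|^s|V_k|<\infty$ for some $s>1$. The $m\times m$ Toeplitz determinant of $|1-e^{i\theta}|^{2\lambda}e^{V(\theta)}$ is within constant factors of $e^{mV_0}(1+m)^{\lambda^2}$.

**(F4) Positive angle** (Helson & Szegő, 1960). Let a stationary sequence $(\delta_i)$ have spectral density comparable to $|\theta|^{2\lambda}$ on $[-\pi,\pi]$, with $|\lambda|<\frac12$. There is $c>0$ such that every $r\in\operatorname{span}(\delta_i:i>0)$ is at $L^2$ distance at least $c\|r\|_2$ from $\operatorname{span}(\delta_i:i\le0)$.

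**(F5) Zeros.** A standard process in $\mathbb R^p$ almost surely has no zero if $p\min(\nu,1)>1$, or if $p=2$ and $\nu=\frac12$. A scalar one with $\nu>1$ is $C^1$ and has only simple zeros, by Bulinskaya's lemma.

## B Proofs and theoretical results

Write $S_zu$ for the function equal to $u$ on $x\le z$ and to $-u$ on $x>z$.

### B.1 A swap with positive probability

**Proposition B.1.** *If $\gamma<1$, there are standard processes $w,w'$ in $\mathbb R^p$ on one probability space such that, with probability $c_0>0$, we have $w'=S_zw$ for some zero $z\in[0,1]$ of $w$.*

*Proof.* Here $\frac12<\alpha<\sqrt2$. Constants do not depend on $n$, $N$, $j$ or $k$.

**Step 1 (a lattice model).** Put $\rho=e^{-1/n}$. Let $a_m$ be the Fourier coefficients of $a(\theta)=|1-\rho e^{i\theta}|^{2\alpha}$, and let $D_m$ be its Toeplitz determinants, with $D_0=1$. For $N\ge2n$, let $P_n$ be the Gaussian law on $(\mathbb R^p)^{\{-N,\dots,N\}}$ with density proportional to
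$$\exp\Big(-\tfrac12\sum_{x,y}a_{x-y}\,u_x\cdot u_y\Big).$$

By (F2), $D_m$ increases to $D_\infty=(1-\rho^2)^{-\alpha^2}$. Since $a(\theta)\ge\rho^\alpha|1-e^{i\theta}|^{2\alpha}$, (F3) gives a lower bound. Together,
$$D_\infty\le Cn^{\alpha^2},\qquad D_m\ge c(1+m)^{\alpha^2}\quad(0\le m\le n).\tag{3}$$

For $m\ge2$, deform the contour integral for $a_m$ onto the cut $[1/\rho,\infty)$ and substitute $e^s/\rho$ for the integration variable. This gives
$$|a_m|\le\rho^m\int_0^\infty(e^s-1)^\alpha(1-\rho^2e^{-s})^\alpha e^{-ms}\,ds\le\rho^m\int_0^\infty s^\alpha(s+2/n)^\alpha e^{-(m-\alpha)s}\,ds .$$
Since $a_1$ is bounded,
$$|a_m|\le Cm^{-1-2\alpha}e^{-m/(2n)}\qquad(m\ge1).\tag{4}$$

The Toeplitz operator with symbol $a$ on $\{1,2,\dots\}$ has inverse
$$R(y,y')=\sum_{i=1}^{\min(y,y')}\psi_{y-i}\psi_{y'-i},$$
where $0\le\psi_i\le C(1+i)^{\alpha-1}$ are the Taylor coefficients of $(1-\rho z)^{-\alpha}$. Hence
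$$0\le R(y,y')\le Cy^\alpha(y')^{\alpha-1}\qquad(y\le y').\tag{5}$$
This follows by direct summation when $y'=y$ or $y'\ge2y$, and by Cauchy–Schwarz in between.

For a positive definite operator $A$ and a finite section $A_\Lambda$,
$$v^\top A_\Lambda^{-1}v=\sup_{\operatorname{supp}h\subset\Lambda}\big(2v^\top h-h^\top Ah\big).\tag{6}$$
So the inverses of finite sections increase to $A^{-1}$ as quadratic forms.

**Step 2 (cut measures).** For $1\le j\le k\le n$ define
$$X_{jk}=\sum_{x\le j}\sum_{y>k}a_{y-x}\,u_x\cdot u_y .$$
Let $Q_j$ be the Gaussian law obtained by deleting all precision entries between $\{x\le j\}$ and $\{x>j\}$. It is invariant under $S_j$. If these blocks have sizes $l$ and $r$, then
$$L_j:=\frac{dQ_j}{dP_n}=\Big(\frac{D_lD_r}{D_{l+r}}\Big)^{p/2}e^{X_{jj}}.$$

Let $Q_{jk}$ be the law with both cuts. Its blocks have sizes $l$, $m=k-j$ and $r$. In $L_jL_k\,dP_n$ the interactions of adjacent blocks cancel, while the interaction of the outer blocks is removed twice. Collecting determinants gives
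$$L_jL_k\,dP_n=\Big(\frac{D_{l+m}D_{m+r}}{D_{l+m+r}D_m}\Big)^{p/2}e^{X_{jk}}\,dQ_{jk}\le C\Big(\frac n{1+m}\Big)^{\gamma}e^{X_{jk}}\,dQ_{jk}.\tag{7}$$
The inequality uses $D_{l+m}\le D_{l+m+r}$, $D_{m+r}\le D_\infty$ and (3).

**Step 3 (good cuts).** Fix $\epsilon>0$ with $\gamma+\epsilon<1$, and set
$$G_j=\Big\{|X_{jk}|\le B+\epsilon\log\frac n{1+k-j}\ \text{ for all } j\le k\le n\Big\}.$$
This event is invariant under $S_j$. We claim that $Q_j(G_j)\ge\frac12$ for a large constant $B$.

Write $X_{jk}=\sum_{y>k-j}Y_y$, where $Y_y=\sum_{x\ge1}a_{x+y-1}\,u_{j+1-x}\cdot u_{j+y}$ and indices stay in $[-N,N]$. Under $Q_j$ the two sides are independent. By (6), each has covariance at most $R$ when indexed by distance from the cut. The variance of a bilinear form in independent centered Gaussian vectors is monotone in each covariance, so we may replace both by $R$.

By (4) and (5),
$$\sum_{x\ge1}|a_{x+y-1}|R(x,x)^{1/2}\le Cy^{-\alpha-1/2}e^{-y/(2n)}.$$
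Using (5) again, every index set $I$ satisfies
$$\mathbb E_{Q_j}\Big(\sum_{y\in I}Y_y\Big)^2\le C\sum_{y\in I}e^{-y/(2n)}\sum_{y'\ge y}y^{-1/2}(y')^{-3/2}\le C\sum_{y\in I}\frac{e^{-y/(2n)}}y .$$
These sums are Gaussian quadratic forms, so their $L^4$ and $L^2$ norms are comparable.

For an integer $v\ge0$ and $2^{-v-1}n<1+k-j\le2^{-v}n$,
$$|X_{jk}|\le\Big|\sum_{y>2^{-v}n}Y_y\Big|+\sum_{2^{-v-1}n<y\le2^{-v}n}|Y_y|.$$
The right side does not depend on $k$. The first term has $L^4$ norm at most $C\sqrt{1+v}$. For the second, a single term satisfies $\|Y_y\|_4\le Cy^{-\alpha-1/2}R(y,y)^{1/2}\le C/y$, so the block contributes at most $C$. Markov's inequality gives
$$Q_j(G_j^c)\le C\sum_{v\ge0}\frac{(1+v)^2}{(B+\epsilon v\log2)^4},$$
which tends to zero as $B\to\infty$.

**Step 4 (an exact lattice coupling).** Let $W=n^{-1}\sum_jL_j\mathbf 1_{G_j}$. Then $\mathbb E_{P_n}W\ge\frac12$, and (7) gives
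$$\mathbb E_{P_n}W^2\le\frac{Ce^B}{n^2}\sum_{j\le k}\Big(\frac n{1+k-j}\Big)^{\gamma+\epsilon}\le C_0 .$$

The measure $M(du,j)=n^{-1}\mathbf 1_{G_j}Q_j(du)$ is invariant under $(u,j)\mapsto(S_ju,j)$ and has $u$-marginal $W\,dP_n$. With $t=8C_0$ we have $M(W>t)\le C_0/t=\frac18$. Therefore
$$M'=t^{-1}\mathbf 1\{W(u)\le t,\ W(S_ju)\le t\}\,M$$
has the same invariance, mass at least $1/(4t)$, and $u$-marginal at most $P_n$.

Use the pair $(u,S_ju)$ on $M'$, and the pair $(u,u)$ on the remaining mass of $P_n$. Both members have law $P_n$.

**Step 5 (continuum limit).** Extend $u$ by zero and interpolate $x\mapsto n^{-\nu}u_{nx}$ linearly. As $N\to\infty$, its covariance at lattice points converges, by (6), to
$$\frac1{2\pi}\int_{|\xi|\le\pi n}\big(n|1-\rho e^{i\xi/n}|\big)^{-2\alpha}e^{i\xi(x-x')}\,d\xi ,$$
and it is dominated by this covariance as a quadratic form.

The factor $(n|1-\rho e^{i\xi/n}|)^{-2\alpha}$ converges to $(1+\xi^2)^{-\alpha}$ and is bounded by a constant multiple of it. Increments thus have variance at most $C|x-x'|^{2\nu}$. If $N=N(n)$ grows fast enough, the interpolated process converges in law, locally uniformly, to a standard process.

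The pairs of Step 4 are then tight, jointly with $j/n$ and the indicator that $M'$ was used. Take a subsequential limit $(w,w',z)$. With probability at least $1/(4t)$, it satisfies $w'=w$ to the left of $z$ and $w'=-w$ to the right. Continuity forces $w(z)=0$. □

### B.2 Every collision is unresolvable: proof of Theorem 3.1

*Proof.* The process $u=(f_1-f_2)/\sqrt2$ is standard and independent of $(f_1+f_2,f_3,\dots,f_K)$. For part (i) it suffices to couple $u$ and leave the other coordinates fixed. Let $P_u$ be its law on $\mathcal X$.

**Step 1 (a maximal coupling).** Call a finite measure on pairs $(u,v)$ *admissible* if both marginals are absolutely continuous with respect to $P_u$, and $v=S_zu$ for some zero $z\in(a,b)$ almost everywhere. Admissibility is preserved by symmetrization and by countable sums of finite total mass.

Choose a symmetric admissible $M_*$ whose marginal density $\varrho$ maximizes $P_u(\varrho>0)$, and put $\mathcal A=\{\varrho>0\}$. By maximality, the marginals of every admissible measure are carried by $\mathcal A$.

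Divide $M_*$ by $\max\{1,\varrho(u),\varrho(v)\}$ and put the remaining mass of $P_u$ on the diagonal. This gives an exchangeable pair with marginals $P_u$, and $\mathbb P(v\ne u\mid u)>0$ on $\mathcal A$. It remains to show that $P_u(\mathcal A)>0$ and that almost every path with a zero in $(a,b)$ lies in $\mathcal A$.

**Step 2 (independent scales).** Write $u=\sum_{m\ge0}b_m$, where the $b_m$ are independent stationary processes with spectral densities
$$(2\pi)^{-1}\big[(4^m+\xi^2)^{-\alpha}-(4^{m+1}+\xi^2)^{-\alpha}\big].$$
Then $b_m(x)=2^{-m\nu}\tilde b_m(2^mx)$ with i.i.d. $\tilde b_m$, whose spectral density is $O(|\xi|^{-2\alpha-2})$. Fix $\eta$ with $\max(\alpha-1,0)<\eta<\nu$. The paths of $\tilde b_m$ are locally in $C^{1+\eta}$, hence locally in $H^\alpha$.

Put $h_k=\sum_{m<k}b_m$ and $w_k=u-h_k$. The process $w_k$ has the law of $2^{-k\nu}w(2^k\cdot)$ for a standard $w$. By (F1), its law on $\mathcal X$ is equivalent to $P_u$.

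Let $\zeta_m(z)$ be the $C^{1+\eta}$ norm of $\tilde b_m$ on $[\lfloor2^mz\rfloor-2,\lfloor2^mz\rfloor+3]$. For fixed $z$ these variables are i.i.d., with exponential moments by Fernique's theorem. As $z$ ranges over $\mathcal X$, there are $O(2^n)$ distinct sums $\sum_{m\le n}\zeta_m(z)$. The Chernoff bound and Borel–Cantelli show that, almost surely for all large $n$,
$$\sup_{z\in\mathcal X}\sum_{m\le n}\zeta_m(z)\le C_1n.\tag{8}$$
In particular, the series for $u$ converges uniformly on $\mathcal X$.

**Step 3 (a conditional lower bound).** Fix a smooth $\chi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $h$ be deterministic and locally in $H^\alpha$, and let $[z,z+2^{-k}]\subset(a,b)$. We claim that
$$\mathbb P(h+w_k\in\mathcal A)\ge c_0^2\,e^{-E_k(h,z)^2},\qquad E_k(h,z):=\big\|\chi(\cdot)\,2^{k\nu}h(z+2^{-k}\cdot)\big\|_{H^\alpha}.\tag{9}$$

Put $h^\circ(x)=(1-\chi(2^k(x-z)))h(x)$. Rescale Proposition B.1 to obtain a pair $(w_k,w_k')$ related, with probability $c_0$, by a sign change in $[z,z+2^{-k}]$. Since $h^\circ$ vanishes on $[z-2^{-k},z+2^{-k}]$, the same sign change relates $h^\circ+w_k$ and $S_zh^\circ+w_k'$.

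Both $h^\circ$ and $S_zh^\circ$ are locally in $H^\alpha$, so both processes have laws equivalent to $P_u$. Step 1 gives $\mathbb P(h^\circ+w_k\in\mathcal A)\ge c_0$. The rescaled inequality (F1) now gives (9). In particular $P_u(\mathcal A)>0$.

**Step 4 (every zero has good scales).** Suppose $u(z)=0$ with $z\in(a,b)$. Then
$$h_k(x)=\sum_{m<k}\big(b_m(x)-b_m(z)\big)-\sum_{m\ge k}b_m(z).$$
Bounding each rescaled term in $C^{1+\eta}[-2,2]$ gives
$$E_k(h_k,z)\le C\sum_{m<k}2^{-(1-\nu)(k-m)}\zeta_m(z)+C\sum_{m\ge k}2^{-\nu(m-k)}\zeta_m(z).$$
By (8), $\sum_{k\le n}E_k(h_k,z)\le C_2n$ for large $n$. Hence $\liminf_kE_k(h_k,z)\le C_2$.

Inequality (9) holds for every $h$ and $z$, and its left side does not involve $z$. So, almost surely on the event that $u$ has a zero in $(a,b)$,
$$\limsup_k\mathbb P(u\in\mathcal A\mid b_0,\dots,b_{k-1})>0 .$$
By Lévy's zero–one law these probabilities converge to $\mathbf 1\{u\in\mathcal A\}$. This proves (i).

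**Step 5 (the conditional law).** Take the pair from (i). If $r_{ab}(f)=1$ and $g\ne f$, then $q_g=q_f$ and $c_{ab}(g)\ne c_{ab}(f)$, so $r_{ab}(g)=0$. The last event has probability zero because $g\sim P$. Thus $r_{ab}(f)<1$ almost surely when $f_1$ and $f_2$ meet in $(a,b)$. By symmetry the same holds for every pair.

Collisions at $a$ or $b$ have probability zero. Without a collision in $[a,b]$, continuity determines the correspondence. □

### B.3 Detecting isolated switches: proof of Theorem 3.2

*Proof.* By (F5) and Theorem 3.3, proved independently below, we may assume $\nu<1$ and $(p,\nu)\ne(2,\frac12)$. Put $\beta=\nu-\frac12$, so that $\alpha^2=2\nu+\beta^2$.

Fix a subinterval $J$ and a permutation $\pi$ moving $m\ge2$ labels. Project $f$ onto the orthogonal complement, in $\mathbb R^{Kp}$, of the vectors fixed by $\pi$. The result is a standard process $u$ in some dimension $d\ge p$. There $\pi$ acts by an orthogonal matrix $U$ with no nonzero fixed vector. The squared singular values $\lambda_1,\dots,\lambda_d$ of $(I+U)/2$ satisfy
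$$\lambda_e<1,\qquad\sum_e(1-\lambda_e)=\tfrac12\operatorname{tr}(I-U)=\tfrac12pm.\tag{10}$$

**Step 1 (a self-similar reference measure).** Let $B$ be fractional Brownian motion in $\mathbb R^d$ with spectral density $(2\pi)^{-1}|\xi|^{-2\alpha}$. Let $\mu$ be the $\sigma$-finite law of $c+B$ on $J$, with $c$ distributed according to Lebesgue measure.

The difference $|\xi|^{-2\alpha}-(1+\xi^2)^{-\alpha}$ is nonnegative and $O(|\xi|^{-2\alpha-2})$ at infinity. Hence $B$ has the law of $u-u(0)$ plus an independent process locally in $H^\alpha$. Absorbing $u(0)$ into $c$ and using (F1), we see that $\mu$ has the same null sets as the law of $u$.

Sample at $n+1$ equally spaced points of $J$. Let $\Sigma$ be the covariance of the scalar increments $\delta_i=u_i-u_{i-1}$. Under $\mu$, the sample has Lebesgue density
$$\phi(u)=\big((2\pi)^n\det\Sigma\big)^{-d/2}\exp\big(-\tfrac12u^\top(A\otimes I_d)u\big),$$
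where $A$ is defined on scalar vectors by $u^\top Au=\delta^\top\Sigma^{-1}\delta$.

The matrix $n^{2\nu}\Sigma$ is Toeplitz with symbol
$$C|1-e^{i\theta}|^2\sum_{k\in\mathbb Z}|\theta+2\pi k|^{-2\alpha}=|1-e^{i\theta}|^{-2\beta}e^{V(\theta)}.$$
Here $V$ is $C^1$, is smooth away from zero, and has $V''=O(1+|\theta|^{2\alpha-2})$. Thus $V''\in L^r$ for some $r>1$, and the Hausdorff–Young inequality verifies the condition in (F3). The determinants of this symbol satisfy
$$\Delta_k\asymp e^{kV_0}k^{\beta^2}.\tag{11}$$

**Step 2 (block determinants).** Fix $j\in[n/4,3n/4]$, and split the indices into $L=\{0,\dots,j-1\}$ and $R=\{j,\dots,n\}$. Vectors supported in $L$ correspond to increments supported in $\{1,\dots,j\}$, by a map of determinant $\pm1$. The same holds for $R$ and $\{j,\dots,n\}$. Jacobi's identity for complementary minors gives
$$\det\Sigma\,\det A_L\,\det A_R=n^{2\nu}\,\frac{\Delta_{n-j}\Delta_{j-1}}{\Delta_n}\asymp n^{\alpha^2}.\tag{12}$$

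Let $1\ge s_1\ge s_2\ge\cdots$ be the singular values of $A_L^{-1/2}A_{LR}A_R^{-1/2}$. Imposing $u_{j-1}=u_j=0$ removes one dimension on each side. The resulting singular values $t_i$ interlace: $s_{i+2}\le t_i\le s_i$.

The restricted form is $\Sigma^{-1}$ with row and column $j$ deleted. So the $t_i$ are the canonical correlations between $(\delta_i)_{i<j}$ and $(\delta_i)_{i>j}$, conditionally on $\delta_j$. Jacobi's identity and (F4) give
$$\prod_i(1-t_i^2)=\frac{\Delta_1\Delta_n}{\Delta_j\Delta_{n-j+1}}\asymp n^{-\beta^2},\qquad t_i^2\le1-c^2.\tag{13}$$

**Step 3 (one cut).** Let $T_j$ apply $U$ to the entries in $R$. The function $\sqrt{\phi(u)\phi(T_ju)}$ is Gaussian. Its precision has diagonal blocks $A_L\otimes I$ and $A_R\otimes I$, and off-diagonal block $A_{LR}\otimes(I+U)/2$. Its integral is
$$Z_j=(2\pi)^{d/2}\big(\det\Sigma\,\det A_L\,\det A_R\big)^{-d/2}\prod_{e,i}(1-\lambda_es_i^2)^{-1/2}.$$

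Interlacing and the inequality $1-\lambda t^2\ge(1-t^2)^\lambda$ give
$$\prod_i(1-\lambda_es_i^2)\ge(1-\lambda_e)^2\prod_i(1-t_i^2)^{\lambda_e}.$$
By (10), (12) and (13),
$$Z_j\le Cn^{-d\nu-pm\beta^2/4}.\tag{14}$$
By (2), $d\nu+pm\beta^2/4\ge\gamma$, with equality only for a transposition.

Let $Y=\frac12\log(\phi(T_ju)/\phi(u))$, and let $\bar{\mathbb E}$ denote expectation under the normalized geometric mean. Then
$$\mu\big(\phi(T_ju)\ge\phi(u)\big)=Z_j\,\bar{\mathbb E}\big[e^{-Y}\mathbf 1\{Y\ge0\}\big].\tag{15}$$
This is $o(1/n)$ uniformly in $j$, except possibly when $\gamma=1$ and $\pi$ is a transposition.

**Step 4 (the critical case).** In that case $U=-I_p$ and $\beta\ne0$. Under the geometric mean the two sides are independent, and $Y$ has the law of $\sum_is_i\,\xi_i\cdot\xi_i'$ for independent standard Gaussian vectors $\xi_i,\xi_i'$.

By (13), $\sum s_i^2\ge\sum t_i^2\ge c\log n$ for large $n$. Since $s_i\le1$, Lyapunov's theorem shows that $Y/\operatorname{sd}(Y)$ is asymptotically normal, uniformly in $j$. As $\operatorname{sd}(Y)\to\infty$, the expectation in (15) tends to zero. So (15) is $o(1/n)$ here too.

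**Step 5 (a set of full measure).** Sum (15) over $j$ and apply Borel–Cantelli along a sparse sequence of values of $n$, the same for all $\pi$. Almost surely, for all large $n$ in this sequence,
$$\phi(T_ju)<\phi(u)\qquad\text{for all }j\in[n/4,3n/4].\tag{16}$$
Let $G$ consist of the $f$ whose components are pairwise distinct at rational points and at the endpoints of $\mathcal X$, and all of whose global permutations satisfy (16) for every rational $J$ and every $\pi\neq\mathrm{id}$.

Suppose $f,g\in G$ have an isolated switch $z$. After permuting $g$ globally, there is a rational $J$ with $z$ in its middle third, on which $g=f$ to the left of $z$ and $g=\pi f$ to the right, for some $\pi\ne\mathrm{id}$. The projected samples satisfy $v=T_ju$ for some $j\in[n/4,3n/4]$.

Applying (16) to $f$ and $\pi$ gives $\phi(v)<\phi(u)$. Applying it to $g$ and $\pi^{-1}$ gives $\phi(u)<\phi(v)$, a contradiction.

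Finally, a nonempty countable closed set has an isolated point. If the switch set is empty, the local permutation is unique and locally constant, hence constant. □

### B.4 Identifiability without differentiability: proof of Theorem 3.3

**Lemma B.2.** *There is $\nu_1\in[\frac34,1)$ such that, for $\nu>\nu_1$, a scalar standard process has a set $G_0$ of full measure with the following property. If $u,v\in G_0$ and $|u|=|v|$ on an interval $J\subset\mathcal X$, then $v=u$ on $J$ or $v=-u$ on $J$.*

*Proof.* For $\nu>1$, both paths change sign at every zero by (F5), and the claim follows. Let $\nu\in[\frac34,1]$. All constants below are uniform in this range. For a point $z$, put $I_k=[z-2^{-k},z+2^{-k}]$ and
$$\omega_k(u)=2^{k\nu}\inf_{\ell\text{ affine}}\ \sup_{I_k}|u-\ell| .$$

**Step 1 (affine approximation at most scales).** Almost surely, for all large $n$ and all $z\in2^{-n}\mathbb Z\cap\mathcal X$,
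$$\sum_{k=1}^n\omega_k(u)^2\le C_1n.\tag{17}$$

To prove this, split frequencies into $|\xi|\le1$ and the blocks $2^{m-1}<|\xi|\le2^m$. The pieces $u_m$ satisfy $\mathbb E|u_m^{(r)}|^2\le C4^{m(r-\nu)}$ for $0\le r\le3$. Use
$$\sup_I\varphi^2\le|I|^{-1}\int_I\varphi^2+2\int_I|\varphi\varphi'|$$
with $\varphi=u_m$ when $m\ge k$. When $m<k$, use it with $\varphi=u_m''$ and apply Taylor's theorem. This gives $\|\omega_k(u_m)\|_2\le C2^{-|m-k|/4}$, and so $\mathbb E\,\omega_k(u)^2\le C$.

For $h\in H^\alpha$, Cauchy–Schwarz gives $\|h_m^{(r)}\|_\infty\le C2^{m(r-\nu)}\|h_m\|_{H^\alpha}$. Hence $\omega_k(h)\le C\sum_m2^{-3|m-k|/4}\|h_m\|_{H^\alpha}$, and Young's inequality gives $\sum_k\omega_k(h)^2\le C\|h\|_{H^\alpha}^2$.

The seminorm $(\sum_{k\le n}\omega_k^2)^{1/2}$ thus has mean at most $C\sqrt n$ and is $C$-Lipschitz along the Cameron–Martin space. By Gaussian concentration, (17) fails at a given $z$ with probability at most $4^{-n}$ when $C_1$ is large. Borel–Cantelli proves the claim.

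**Step 2 (a switch forces a flat zero).** Suppose $u$ and $v$ satisfy (17), vanish on no interval, and have $|u|=|v|$ on $J$. Suppose also that $v/u$ takes different values at two points of $J$ where $u\ne0$.

Starting from the interval between these points, split at a maximizer of $|u|$ over the middle third. Keep the part at whose endpoints $v/u$ differs, and repeat. The lengths shrink by factors in $[\frac13,\frac23]$. The limit point $z_*$ is a zero, since $v/u$ is locally constant elsewhere. Both initial endpoints are therefore eventually replaced.

Let $z\in2^{-n}\mathbb Z$ be nearest to $z_*$. For $k_0\le k\le n-2$, with $k_0$ independent of $n$, we have $I_k\subset J$. Choose an interval of the construction with length $l\in[2^{-k}/12,2^{-k}/4]$. Each of its endpoints $e$ maximizes $|u|$ over an interval of length $l/4$ adjacent to $e$, and that interval lies in $I_k$.

The supremum of the absolute value of an affine function on $I_k$ is at most $C$ times its supremum on any subset of measure at least $|I_k|/96$. Put $\varepsilon=2^{-k\nu}(\omega_k(u)+\omega_k(v))$. Applying this fact to the affine approximation of $u$ gives, for both endpoints,
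$$\sup_{I_k}|u|\le C\big(|u(e)|+\varepsilon\big).$$
One of $u-v$ and $u+v$ vanishes on at least half of $I_k$. By the same fact, it is at most $C\varepsilon$ in absolute value throughout $I_k$. At one of the two endpoints its absolute value is $2|u(e)|$. Hence $\sup_{I_k}|u|\le C\varepsilon$.

By (17), there is an absolute constant $M$ such that, for all large $n$,
$$Y_k:=2^{k\nu}u(z+2^{-k})\quad\text{satisfies }|Y_k|\le M\text{ for at least }\tfrac23n\text{ values of }k\le n.\tag{18}$$

**Step 3 (flat zeros do not exist).** The functional $h\mapsto h'(0)$ is unbounded on $H^{3/2}$. So there is an odd $h\in C_c^\infty(-1,1)$ with $h'(0)=2$ and $\|h\|_{H^{3/2}}\le1/(32M)$. Choose an integer $L\ge2$ with $h(2^{-L})\ge2^{-L}$, and set
$$\nu_1=1-\frac1{2L}.$$

Let $\nu>\nu_1$, $k\ge L$ and $l=2^{L-k}$. The function $l^\nu h((\cdot-z)/l)$ has $H^\alpha$ norm at most $1/(32M)$. It vanishes at $z$ and at $z+2^{-k'}$ for all $k'\le k-L$. The functional $Y_k$ takes a value at least $2^{L(\nu-1)}\ge\frac12$ on it.

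By (F1), given $u(z)$ and these earlier $Y_{k'}$, the variable $Y_k$ has standard deviation at least $16M$. The conditional probability that $|Y_k|\le M$ is then at most $1/16$.

For large $n$, (18) provides at least $n/(2L)$ indices $k\in[L,n]$ in one residue class modulo $L$. There are at most $L2^{n/L}$ possible index sets. Since $u(z_*)=0$ and $u$ is Hölder continuous of some order above $\nu_1$, we also have $|u(z)|\le2^{-n\nu_1}$ for large $n$. The probability that some grid point has both properties is at most
$$C\,2^n\cdot2^{-n\nu_1}\cdot L2^{n/L}\cdot16^{-n/(2L)}=CL\,2^{-n/(2L)}.$$
This is summable, so the conclusion of Step 2 fails on a set of full measure. □

*Proof of Theorem 3.3.* Let $G$ consist of the $f$ with no triple collision, with components distinct at rational points, and with every $(f_i-f_j)/\sqrt2$ in $G_0$. Since $\nu>\frac12$, (F5) and Lemma B.2 give $P(G)=1$.

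Let $f,g\in G$ have $q_f=q_g$, and fix $x$. The values $f_k(x)$ form groups of size one or two. By continuity, near $x$ each single component of $f$ equals a fixed component of $g$, and each pair $\{f_i,f_j\}$ equals a fixed pair $\{g_k,g_l\}$ pointwise. Then $f_i+f_j=g_k+g_l$ and $|f_i-f_j|=|g_k-g_l|$ near $x$. By Lemma B.2 the two pairs agree under a single ordering. The switch set is therefore empty. □

### B.5 Proofs of the corollaries

*Proof of Corollary 4.1.* The infinite dataset determines $q_f$ almost surely, by the law of large numbers and continuity in $x$. It is conditionally independent of $f$ given $q_f$. Martingale convergence therefore gives the limit $r_{ab}(f)$, and Theorems 3.1(ii) and 3.3 identify it. □

*Proof of Corollary 4.2.* On $[1,2]$, the variable $B(1)$ has a nondegenerate Gaussian law given the increments. So the law of $B$ is equivalent to the measure $\mu$ of Appendix B.3, and hence to a scalar Matérn law with $\nu=H$. Both assertions are preserved under equivalence of measures. The first follows from the coupling of $u$ in Appendix B.2 and the argument of its Step 5. The second follows from Lemma B.2. □
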